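# A Wald–Wolfowitz theorem for Markov-correlated decisions with symmetric evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential probability ratio test is the fastest way to reach a given accuracy in a single binary decision. When successive decisions are correlated, evidence also has value for later trials, and the classical proof no longer applies. We study an observer who receives no feedback and whose correct choices follow a symmetric two-state Markov chain with known switching probability. For every symmetric law of conditionally i.i.d. samples, we prove that repeating the test with any fixed threshold, and carrying the posterior forward, is optimal: no adaptive strategy is as accurate with fewer samples on average. This holds exactly for sequences of geometric length, and up to an additive error independent of $n$ for sequences of $n$ trials. A suitable threshold maximizes the reward rate for geometric sequences and in the long run. For a known number of trials with diffusion evidence, we determine the reward-rate optimal strategy among all stopping rules. Finally, we show that the beliefs at which sampling is optimal need not form an interval if the evidence is asymmetric, or if samples are discrete and the number of trials is known.

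**Keywords:** decision-making, sequential probability ratio test, reward rate, sequential correlations

## 1. Introduction

Animals and people often decide between two options by collecting noisy evidence until they are confident enough to act. This behavior has a normative basis. Among all procedures with given error probabilities, the sequential probability ratio test (SPRT) needs the fewest samples on average (Wald and Wolfowitz, 1948). The drift-diffusion model (DDM) inherits its status as an ideal observer from this theorem (Gold and Shadlen, 2002; Bogacz et al., 2006).

The theorem concerns one isolated decision. In many tasks the correct choice tends to repeat, and subjects exploit this (Goldfarb et al., 2012; Braun et al., 2018). Nguyen, Josić and Kilpatrick (2018) derived the Bayesian observer for such tasks: a sequence of DDMs in which each decision sets the starting point of the next. They assumed a threshold rule on each trial and optimized the thresholds numerically. The best thresholds decreased toward the end of the sequence, but gained little over a single fixed threshold. This raises the question of whether the Wald–Wolfowitz theorem itself survives correlations between trials.

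For diffusion evidence, tools from the theory of rational inattention apply. Mean decision time is the expected increase of a convex function of the belief (Morris and Strack, 2019), and such costs can be regrouped across periods (Steiner et al., 2017; Miao and Xing, 2023; Barilla, 2025). This approach works because the observer can stop at any belief it chooses. When evidence comes in discrete pieces, as in pulse-based tasks (Brunton et al., 2013), the belief overshoots the threshold, and the overshoot affects later trials.

The closest result for discrete evidence is due to Immorlica et al. (2021). For binary samples under a long-run budget, they conclude that an optimal observer samples to maintain a fixed level of certainty. That special case of threshold optimality is theirs. Related results concern problems in which the state evolves between measurements. They require linear Gaussian dynamics (Dance and Silander, 2019), ordering assumptions (Krishnamurthy, 2012), or bounds on the discount factor (Liu et al., 2021).

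Here we prove that every fixed threshold is optimal, for every symmetric law of the samples and every switching probability, when the sequence has geometric length or continues indefinitely. The two standard methods are unavailable. The convexity argument of Arrow et al. (1949) needs the payoff of each answer to be linear in the belief, whereas here it includes the convex value of all later trials. Induction on the number of trials fails because, as we show, the threshold property is false for a known number of trials. We instead use a maximum principle for the curvature of the value function. We also solve the finite-sequence diffusion problem of Nguyen et al. (2018), which proves the pattern they observed numerically.

## 2. A model of repeated decisions

The correct choices $H^1,H^2,\ldots\in\{-1,+1\}$ form a Markov chain that switches state with known probability $\epsilon\in(0,1/2)$. We write $\rho=1-2\epsilon$. On trial $j$ the observer can draw samples which, given the states, are independent with density $f_\pm$ when $H^j=\pm1$. We assume that the two laws differ.

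Let $u=\frac12\log(f_+/f_-)$ be half the log-likelihood ratio of a sample. The evidence is **symmetric** if the law of $u$ under $f_+$ equals the law of $-u$ under $f_-$. Examples include Gaussian samples with opposite means, binary samples with equal error probabilities, and any signal $\pm s$ in symmetric additive noise. Conclusive samples, with $u=\pm\infty$, are allowed. We assume symmetry except where stated otherwise.

A **strategy** draws $N_j\ge0$ samples on trial $j$ and then reports a decision $d_j=\pm1$. Its actions may depend on all earlier samples and on independent randomization. We require $\mathrm EN_j<\infty$. There is no feedback. The probability of a correct decision is $c_j=\mathrm P(d_j=H^j)$.

The observer's belief $m\in[-1,1]$ is the conditional expectation of the current state. In the coordinate $x=\operatorname{artanh}m$, a sample changes $x$ to $x+u$. Passing to the next trial changes $m$ to $\rho m$, and so changes $x$ to
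$$\sigma(x)=\operatorname{artanh}(\rho\tanh x).$$

A **threshold rule** with threshold $\theta>0$ samples while $|x|<\theta$, stops when $|x|>\theta$, and reports the sign of $x$. It may do either at $|x|=\theta$. Each trial is thus an SPRT that starts from the carried-over belief. By threshold zero we mean never sampling.

We compare strategies through
$$J_n=\sum_{j=1}^n\beta^{j-1}\big(2c_j-1-\kappa\,\mathrm EN_j\big),\tag{1}$$
where $\kappa>0$ is a price per sample and $0<\beta\le1$. For $\beta<1$, $J_\infty$ is the expected payoff from a sequence that ends after each trial with probability $1-\beta$, independently of everything else. We call this a **geometric sequence**.

## 3. Optimizing decisions across correlated trials

**Theorem 1.** *Suppose the evidence is symmetric. For every $\theta\in(0,\infty)$ and $\beta\in(0,1]$ there is a price $\kappa>0$ such that the following hold for every prior on $H^1$.*

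*(a) If $\beta<1$, the strategies that maximize $J_\infty$ are exactly the threshold rules with threshold $\theta$, up to null events. Hence, in a geometric sequence, a strategy with at least as many expected correct decisions as such a rule draws at least as many samples in expectation.*

*(b) If $\beta=1$, then for every $n$ each threshold rule with threshold $\theta$ is within $\rho/(1-\rho)$ of the supremum of $J_n$. Hence a strategy with at least as many expected correct decisions in $n$ trials saves at most $\rho/[\kappa(1-\rho)]$ expected samples in total.*

Like Wald and Wolfowitz, we start from the threshold and find a price for which it is optimal. We construct a function that satisfies the dynamic programming equalities of the threshold rule. We then show that stopping earlier and sampling longer are both strictly worse.

### 3.1 Curvature of a candidate value function

Let $QW(m)$ be the expected value of $W$ after one sample is drawn at belief $m$. The operator $Q$ preserves continuity, convexity and evenness. Put $\Lambda=1/(1-\beta\rho)$.

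A **candidate with edge $\bar m\in[0,1]$** consists of two constants $\kappa,g$ and an even, convex, $\Lambda$-Lipschitz function $W$ on $[-1,1]$, with $W(0)=0$, such that
$$W(m)=QW(m)-\kappa\qquad\text{for }|m|\le\bar m,\tag{2}$$
$$W(m)=|m|-g+\beta W(\rho m)\qquad\text{for }|m|\ge\bar m.\tag{3}$$
Throughout this section, $\bar m=\tanh\theta$ with $0<\theta<\infty$.

On $\mathbb R$, the law of $u$ under $f_\pm$ has the form $e^{\pm u}\nu(du)$. Symmetry of the evidence means that $\nu$ is even. If $\chi$ is the probability of a conclusive sample, then
$$\omega:=\nu(\mathbb R)=\int\sqrt{f_+f_-}<1,\qquad \nu*\cosh=(1-\chi)\cosh.$$
From $x$, a sample leads to $x+u$ with probability $\nu(du)\cosh(x+u)/\cosh x$. Setting $V(x)=\cosh x\,W(\tanh x)$, we obtain
$$\cosh x\;QW(\tanh x)=(\nu*V)(x)+\chi W(1)\cosh x.\tag{4}$$

We describe the curvature of $W$ by two finite, even, positive measures on $\mathbb R$:
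$$\mu\big((x,x']\big)=W'(\tanh x')-W'(\tanh x),\qquad K(dx)=\frac{\mu(dx)}{\cosh x}.$$
Here $W'$ is the right derivative. Differentiation gives $V''-V=K$ in the sense of distributions. Define the continuous even function
$$G(x)=\cosh x\,\big(W-QW+\kappa\big)(\tanh x).$$
By Eq. (4),
$$G''-G=K-\nu*K.\tag{5}$$
Eq. (2) says that $G=0$ on $[-\theta,\theta]$, so
$$K=\nu*K\quad\text{on }(-\theta,\theta).\tag{6}$$
Eq. (3) gives $W'(m)-\beta\rho W'(\rho m)=1$ for $\bar m\le m<1$, so
$$\mu(E)=\beta\rho\,\mu(\sigma(E))\quad\text{for Borel }E\subset(\theta,\infty).\tag{7}$$
Since $0<\sigma(x)<x$ for $x>0$, this also gives $K(E)\le K(\sigma(E))$.

These measures can have infinitely many atoms, so we compare their masses on intervals. The useful intervals are those that the belief crosses between two trials:
$$I_z=(\sigma(z),z],\qquad\text{of length } p(z)=z-\sigma(z).$$
Because $0<\sigma'\le\rho$, the length $p(z)$ is strictly increasing.

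**Lemma 1.** *Let $K$ be any finite, even, positive measure with $K(E)\le K(\sigma(E))$ for Borel $E\subset(\theta,\infty)$.*

*(a) $K(I_z)$ is nonincreasing for $z\ge\theta$.*

*(b) Suppose also that $K\le\nu*K$ on $(-\theta,\theta)$. Then every open interval of length $p(\theta)$ has mass at most $K(I_\theta)$. If it lies in $(-\theta,\theta)$, its mass is at most $\omega K(I_\theta)$.*

*Proof.* For $\theta\le z<z'$,
$$K(I_{z'})-K(I_z)=K\big((z,z']\big)-K\big((\sigma(z),\sigma(z')]\big)\le0,$$
which proves (a).

For (b), let $S$ be the supremum of the masses of open intervals of length $p(\theta)$. Such an interval inside $(-\theta,\theta)$ has mass at most $\omega S$. Any other has an outer endpoint of modulus $z>\theta$. It therefore lies in $I_z$ or $-I_z$ and has mass at most $K(I_\theta)$. Thus $S\le\max\{\omega S,K(I_\theta)\}$, so $S\le K(I_\theta)$. ∎

For a candidate, part (a) applies to both $K$ and $\mu$. Part (b) shows that $K(I_\theta)>0$. Otherwise $K$ and $W$ would vanish, contradicting Eq. (3). Part (b) also yields the following existence statement, proved in Appendix A.

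**Lemma 2.** *A candidate exists for every edge $\bar m\in(0,1)$.*

### 3.2 Stopping before the threshold

**Lemma 3.** *Every candidate satisfies $W(m)>|m|-g+\beta W(\rho m)$ for $|m|<\bar m$.*

*Proof.* Let $A(m)$ be the left side minus the right side. It is even and Lipschitz, and $A(\bar m)=0$. For $x>0$,
$$A'(\tanh x)=\mu(I_x)+(1-\beta\rho)W'(\rho\tanh x)-1.$$
This vanishes at $x=\theta$, and $W'$ is nondecreasing. It therefore suffices to show that $\mu(I_x)<\mu(I_\theta)$ for almost every $x\in(0,\theta)$.

Fix $x\in(0,\theta)$, let $L=(\sigma(x),x)$, and define the bounded function
$$F(s)=\int_{L+s}\cosh(\xi-s)\,K(d\xi).$$
Then $F(0)=\mu(L)$. If $L+s\subset(-\theta,\theta)$, Eq. (6) gives $F(s)=(\nu*F)(s)$.

Otherwise $x+s>\theta$ or $\sigma(x)+s<-\theta$. In either case $|s|>\theta-x$. Since $p(x)<p(\theta)$, every $\xi\in L+s$ has the sign of $s$ and satisfies $|\xi|>\sigma(\theta)$. Thus
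$$\frac{\cosh(\xi-s)}{\cosh\xi\,\cosh s}=1-\tanh\xi\,\tanh s\le1-\delta,\qquad \delta=\tanh(\sigma(\theta))\tanh(\theta-x)>0.$$
Also, $L+s$ lies in $\pm I_z$ for some $z>\theta$. Applying Lemma 1(a) to $\mu$, we get
$$F(s)\le C\cosh s,\qquad C=(1-\delta)\mu(I_\theta).$$

Because $\nu*\cosh\le\cosh$, the two cases together show that the bounded function $F_0=(F-C\cosh)^+$ satisfies $F_0\le\nu*F_0$ everywhere. Since $\omega<1$, it vanishes. Hence $\mu(L)\le C<\mu(I_\theta)$. Finally, $\mu(L)=\mu(I_x)$ for all but countably many $x$. ∎

### 3.3 Sampling beyond the threshold

To rule out sampling at a belief $x>\theta$, we slide a window of length $p(x)$ along the line. We then truncate its mass at the level $K(I_x)$. By symmetry, this one level works on both sides of the origin.

**Lemma 4.** *Every candidate has $\kappa>0$ and satisfies $W(m)>QW(m)-\kappa$ for $|m|>\bar m$.*

*Proof.* Fix $x>\theta$ and put
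$$a=\frac{x+\sigma(x)}2,\qquad b=\frac{x-\sigma(x)}2,\qquad \ell=K(I_x),\qquad M(s)=K\big((s-b,s+b)\big).$$
The function $M$ is even and bounded. We distinguish three ranges of $s$, according to the position $z=|s|+b$ of the outer end of the window.

1. If $z\le\theta$, then $M(s)=(\nu*M)(s)$ by Eq. (6).
2. If $\theta<z\le x$, then $p(z)\le2b$. Up to reflection, the window contains $(\sigma(z),z)$. By Lemma 1(a), $M(s)\ge\ell$, except possibly at countably many $s$.
3. If $z>x$, then $p(z)>2b$. Up to reflection, the window lies in $I_z$. By Lemma 1(a), $M(s)\le\ell$.

The first two ranges make up $[-a,a]$. Call the second one $\mathcal B$. Write $M=M_1+M_2$, where $M_1=\min\{M,\ell\}$ and $M_2=(M-\ell)^+$.

Everywhere, $\nu*M_1\le\min\{\nu*M,\omega\ell\}$. Hence $M_1-\nu*M_1\ge0$ on the first range, and $M_1-\nu*M_1\ge(1-\omega)M_1$ almost everywhere on $\mathcal B$. The nonnegative function $M_2$ vanishes outside $[-a,a]$, so
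$$\int_{-a}^a\nu*M_2\le\omega\int_{-a}^aM_2.$$
Adding the two estimates gives
$$\int_{-a}^a(M-\nu*M)\,ds\ \ge\ (1-\omega)\int_{\mathcal B}M\,ds\ >\ 0.\tag{8}$$
For the strict inequality, consider the centers $s\in(\theta-b,\sigma(\theta)+b)$. They fill an interval of length $p(x)-p(\theta)>0$ in $\mathcal B$, and their windows contain $I_\theta$.

We now express Eq. (8) in terms of $G$. The convolution of the indicators of $[-a,a]$ and $(-b,b)$ is the trapezoid
$$Z(\xi)=\min\{2b,(x-|\xi|)^+\},\qquad Z''=\delta_x+\delta_{-x}-\delta_{\sigma(x)}-\delta_{-\sigma(x)}.$$
By Fubini's theorem, the left side of Eq. (8) equals $\int Z\,d(K-\nu*K)$. Using Eq. (5), two integrations by parts, and the evenness of $G$, we obtain
$$G(x)>G(\sigma(x))+\int_0^x\min\{p(x),x-\xi\}\,G(\xi)\,d\xi\qquad\text{for all }x>\theta.\tag{9}$$

Let $x_0=\sup\{z:G\ge0\text{ on }[0,z]\}$, so that $x_0\ge\theta$. Suppose $x_0<\infty$, and choose $\eta\in(0,1)$ with $\sigma(x_0+\eta)\le x_0$. Then $G$ has a negative minimum $-C$ on $[x_0,x_0+\eta]$. At a minimizer, Eq. (9) gives $-C>-C\eta^2/2$, which is impossible.

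Thus $G\ge0$, and Eq. (9) then gives $G(x)>0$ for all $x>\theta$. Jensen's inequality gives $QW\ge W$, so $\kappa>0$. This also settles $m=\pm1$, where $QW=W$. ∎

### 3.4 Comparison with arbitrary strategies

*Proof of Theorem 1.* Take a candidate with edge $\tanh\theta$. By Lemmas 3 and 4,
$$W(m)=\max\{QW(m)-\kappa,\ |m|-g+\beta W(\rho m)\}.\tag{10}$$
The first entry is strictly larger for $|m|<\bar m$, and the second for $|m|>\bar m$.

Fix any strategy. Let $m_j^0$ and $m_j$ be its beliefs at the start and end of trial $j$, so that $m_{j+1}^0=\rho m_j$. Within a trial, $W$ of the current belief minus $\kappa$ times the sample count is a supermartingale. Also, $2c_j-1=\mathrm E[d_jm_j]\le\mathrm E|m_j|$. Optional stopping gives
$$\mathrm EW(m_j^0)\ge\mathrm EW(m_j)-\kappa\mathrm EN_j\ge2c_j-1-\kappa\mathrm EN_j-g+\beta\,\mathrm EW(m_{j+1}^0).$$
Summing over trials,
$$J_n\le g\sum_{j=1}^n\beta^{j-1}+W(m_1^0)-\beta^n\,\mathrm EW(m_{n+1}^0).\tag{11}$$

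The gap in Eq. (11) is an expected discounted sum of nonnegative terms. These are $W-QW+\kappa$ at each belief where a sample is drawn, and $A(m_j)$ and $|m_j|-d_jm_j$ at each decision. They all vanish almost surely exactly when the strategy is a threshold rule with threshold $\theta$.

For $\beta<1$, letting $n\to\infty$ proves (a). For $\beta=1$, only the last term on the right of Eq. (11) depends on the strategy. Since $0\le W(m_{n+1}^0)\le\rho\Lambda=\rho/(1-\rho)$, part (b) follows. ∎

**Remark:** Because $W$ is even, the proof also covers $1/2<\epsilon<1$. We take $\rho=|1-2\epsilon|$, and the belief changes sign between trials.

**Remark:** Theorem 1 also holds if the true state is revealed after each trial independently with probability $q<1$. The continuation value is then $\beta(1-q)W(\rho m)+\beta qW(\rho)$. We use a candidate for the parameter $\beta(1-q)$ and absorb the constant into $g$.

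## 4. Maximizing the reward rate

### 4.1 Performance of a fixed threshold

Suppose each sample takes one unit of time, each decision is followed by a delay $T_D>0$, and the prior on $H^1$ is uniform. The reward rate over $n$ trials is
$$\mathrm{RR}_{1:n}=\frac{\sum_{j=1}^nc_j}{\sum_{j=1}^n(\mathrm EN_j+T_D)}.$$
For a geometric sequence, both sums are infinite and carry the weights $\beta^{j-1}$.

**Theorem 2.** *Suppose the evidence is symmetric and the prior is uniform.*

*(a) In a geometric sequence, a threshold rule with some $\theta\ge0$ maximizes the reward rate among all strategies.*

*(b) There are a number $\mathrm{RR}^*$ and a threshold $\theta\ge0$, both independent of $n$, such that every strategy has $\mathrm{RR}_{1:n}\le\mathrm{RR}^*$, while the threshold rule has*
$$\mathrm{RR}_{1:n}\ge\mathrm{RR}^*-\frac{1-2\epsilon}{4\epsilon\,nT_D}.$$

*Proof.* Appendix B gives a solution of Eq. (10), with a threshold rule attaining equality in Eq. (11), for which $1+g=\kappa T_D$. Since $W(m_1^0)=0$, Eq. (11) becomes
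$$\sum_{j=1}^n\beta^{j-1}\big[2c_j-\kappa(\mathrm EN_j+T_D)\big]\le-\beta^n\,\mathrm EW(m_{n+1}^0)\le0.$$
Thus no reward rate exceeds $\kappa/2$. If $\beta<1$, the threshold rule attains this value as $n\to\infty$. If $\beta=1$, its left side is at least $-\rho/(1-\rho)$ and its total time is at least $nT_D$. This gives (b) with $\mathrm{RR}^*=\kappa/2$. ∎

The bound in (b) does not depend on the law of the samples. It limits the gain from trial-dependent thresholds, collapsing thresholds, and every other use of the history.

### 4.2 Diffusion evidence and a known number of trials

In the model of Nguyen et al. (2018), the observer sees $dy=H^j\,dt+\sqrt{2D}\,dB$ on trial $j$, where $B$ is a Wiener process. The sample count $N_j$ is replaced by a decision time $T_j$. Their decision variable is $y=2Dx$, so their thresholds are $2D$ times ours. Define
$$\phi(m)=2D\,m\operatorname{artanh}m,\qquad\psi(m)=\phi(m)-\phi(\rho m),\qquad\Lambda_i=1+\rho+\dots+\rho^{i-1}.$$

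**Theorem 3.** *Consider $n$ trials with diffusion evidence and a uniform prior. Let $\kappa$ be twice the supremum of $\mathrm{RR}_{1:n}$ over all strategies. Define $a^*,b_i\in(0,1)$ by*
$$\kappa\psi'(a^*)=1,\qquad\kappa\phi'(b_i)=\Lambda_i.$$
*Let $k$ be the least $i\in\{1,\dots,n\}$ with $b_i\ge\rho a^*$, or $n$ if there is none. Then $b_k<a^*$, and the supremum is attained by using threshold $\theta_j=\operatorname{artanh}a_j$ on trial $j$, where*
$$(a_1,\dots,a_n)=(\underbrace{a^*,\dots,a^*}_{n-k},\ b_k,\ \rho b_k,\ \dots,\ \rho^{k-1}b_k).$$

The proof, in Appendix C, uses the regrouping of information costs mentioned in the Introduction. The optimal thresholds are nonincreasing, as Nguyen et al. found numerically, and the early ones are exactly equal. One further trial uses a lower threshold, and the last $k-1$ decisions are instantaneous repetitions.

## 5. When thresholds are not enough

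For a single decision, the beliefs at which sampling is optimal form an interval for every law of the evidence. With correlated trials this can fail once we leave the setting of Theorem 1.

**Theorem 4.** *In each of the following problems there are a price $\kappa$ and beliefs $0<m'<m''$ such that, on the first trial, sampling is strictly optimal at $0$ and at $m''$, while stopping is strictly optimal at $m'$.*

*(a) Maximizing $J_5$ with $\beta=1$, $\epsilon=0.1$, and symmetric binary samples that are correct with probability $0.6$.*

*(b) Maximizing $J_\infty$ with $\beta=1/2$, $\epsilon=1/4$, and a suitable asymmetric law with three outcomes.*

The computations are in Appendix D. In both examples a less confident observer answers at once, while a more confident one keeps sampling.

## 6. Discussion

We have shown that the optimality of the SPRT extends to Markov-correlated trials, for all symmetric evidence, when the sequence is geometric or long. The future value of evidence affects the choice of threshold, but it calls for no other change in the stopping rule.

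Discrete evidence does change the predicted behavior. A DDM with a fixed threshold ends every trial equally confident, so only the last decision needs to be remembered. With overshoot, the ideal observer must also remember its confidence. After ending a trial at belief $m$, it repeats its answer without sampling on the $i$th following trial as long as $\rho^i|m|>\tanh\theta$. Runs of immediate repetitions can therefore be optimal in the middle of a sequence.

Our results assume a known switching probability, equal rewards for the two choices, and the same evidence law on every trial. Theorem 4 concerns the dependence of the optimal action on the belief at a fixed price. It does not determine which asymmetric laws admit an optimal pair of thresholds, or how much reward rate the best pair can lose.

## Appendix A. Existence of a candidate

For a finite, even, positive measure $K$, define the measure $\mathcal LK$ as follows. On $(-\theta,\theta)$ it equals $\nu*K$. It has no mass at $\pm\theta$. For $E\subset\{|x|>\theta\}$,
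$$\int_E\cosh\,d(\mathcal LK)=\beta\rho\int_{\sigma(E)}\cosh\,dK.$$
Set $K_r=\sum_{i=0}^r\mathcal L^i(\delta_\theta+\delta_{-\theta})$. These measures are finite, increase with $r$, and satisfy $K_r\le\delta_\theta+\delta_{-\theta}+\mathcal LK_r$. Lemma 1(b) therefore applies and gives
$$K_r(I_\theta)=1+K_r\big((\sigma(\theta),\theta)\big)\le1+\omega K_r(I_\theta).$$
Every open interval of length $p(\theta)$ thus has mass at most $1/(1-\omega)$, uniformly in $r$. The increasing limit $K$ is locally finite and satisfies Eqs. (6) and (7), with $\mu=\cosh\cdot K$.

Every $x>\theta$ is carried into $I_\theta$ by exactly one iterate of $\sigma$. Hence
$$\mu\big((\theta,\infty)\big)\le\sum_{i\ge1}(\beta\rho)^i\mu(I_\theta)<\infty.$$

Define an even convex $W$ by $W(0)=0$ and $W'(\tanh x)=\frac12\mu([-x,x])$ for $x\ge0$. By Eq. (7), $W'(m)-\beta\rho W'(\rho m)$ is constant on $[\bar m,1)$. The constant is positive, since $W'(\bar m)>0$ and $\beta\rho<1$. Rescale $W$ so that it equals one. This gives Eq. (3) for some $g$, and also $W'\le\Lambda$.

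By Eq. (6), the even function $V-\nu*V$ solves $v''=v$ on $(-\theta,\theta)$, so it is a multiple of $\cosh$ there. Eq. (4) and continuity give Eq. (2) for some $\kappa$. ∎

## Appendix B. Matching the threshold to the delay

Let $\mathcal C$ be the set of all $(\bar m,W,\kappa,g)$ such that $(W,\kappa,g)$ is a candidate with edge $\bar m\in[0,1]$. Give $W$ the uniform topology. The defining conditions are closed, and $\kappa=QW(0)$ and $g=1-W(1)+\beta W(\rho)$ are bounded. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact.

Its fibers over $\bar m$ are convex. They are nonempty for all $\bar m\in[0,1]$, by Lemma 2 and compactness. A compact space that maps continuously onto an interval with connected fibers is connected. So $\mathcal C$ is connected.

If $\bar m=1$, Eq. (2) at $m=1$ gives $\kappa=0$. Also $K=\nu*K$ on $\mathbb R$, which forces $K=0$. Hence $W=0$ and $g=1$.

If $\bar m=0$, Eq. (3) gives $g=0$ and $W=\Lambda|m|$. Then $\kappa=\Lambda\alpha$, where $\alpha=\frac12\int|f_+-f_-|$.

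Suppose $\Lambda\alpha T_D>1$. The continuous function $1+g-\kappa T_D$ is positive at $\bar m=1$ and negative at $\bar m=0$. It therefore vanishes at a candidate with $0<\bar m<1$, to which Section 3 applies.

Suppose instead that $\Lambda\alpha T_D\le1$. Take $W=\Lambda|m|$, $g=0$ and $\kappa=1/T_D$. Since
$$(Q|\cdot|)(m)=\tfrac12\int\big|(1+m)f_+-(1-m)f_-\big|\le|m|+\alpha,$$
Eq. (10) holds, and the rule that never samples attains equality in Eq. (11). ∎

## Appendix C. Optimal thresholds for diffusion evidence

For any decision time with finite mean, optional stopping gives $\mathrm ET_j=\mathrm E[H^j(y(T_j)-y(0))]$. Conditioning on the observations, and using $y=2D\operatorname{artanh}m$, we get
$$\mathrm ET_j=\mathrm E\big[\phi(m_j)-\phi(\rho m_{j-1})\big],\qquad m_0=0.$$
The total expected decision time is therefore $\sum_{j<n}\mathrm E\psi(m_j)+\mathrm E\phi(m_n)$.

Both $\phi$ and $\psi$ are power series in $m^2$ with positive coefficients and no constant term. They are even and strictly convex, and their derivatives increase from $0$ to $\infty$ on $[0,1)$.

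Put $a_j=\mathrm E|m_j|$. Jensen's inequality gives $a_j\ge\rho a_{j-1}$ and
$$J_n\le\Phi(a):=\sum_{j=1}^na_j-\kappa\Big[\sum_{j<n}\psi(a_j)+\phi(a_n)\Big].$$
Conversely, every sequence in $[0,1)^n$ with $a_j\ge\rho a_{j-1}$ is realized, with equality, by the thresholds $\operatorname{artanh}a_j$.

By the choice of $\kappa$, the supremum of $J_n+n-\kappa nT_D$ is zero, since strategies with nearly maximal reward rate have bounded expected duration. A maximizer of $J_n$ thus maximizes the reward rate. It remains to maximize the concave function $\Phi$ subject to $a_j\ge\rho a_{j-1}$.

Set $b_0=0$. For $0\le i<k$ we have $b_i<\rho a^*$, so $\kappa\psi'(b_i/\rho)<1$. It follows that
$$\kappa\phi'(b_i/\rho)<1+\rho\kappa\phi'(b_i)=\kappa\phi'(b_{i+1})<1+\rho\kappa\phi'(\rho a^*)=\kappa\phi'(a^*).$$
Hence $b_i<\rho b_{i+1}$ for $i<k$, and $b_k<a^*$.

The sequence in Theorem 3 is feasible by the definition of $k$. Set $\lambda_j=0$ for $j\le n-k$, and $\lambda_j=\kappa\phi'(a_j)-\Lambda_{n-j+1}$ for $j>n-k$. Then $\lambda_{n-k+1}=0$. The later multipliers belong to binding constraints, and they are nonnegative because $\rho^{k-i}b_k\ge b_i$. Substitution gives
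$$1-\kappa\psi'(a_j)+\lambda_j-\rho\lambda_{j+1}=0\quad(j<n),\qquad1-\kappa\phi'(a_n)+\lambda_n=0.$$
These are the Karush–Kuhn–Tucker conditions, which suffice by concavity. ∎

## Appendix D. The two counterexamples

Let $R(m)=(Q|\cdot|)(m)-|m|$. In both examples we subtract the payoff of never sampling from the optimal value.

### D.1 Five trials with binary samples

Here $\rho=0.8$ and $R(m)=(0.2-|m|)^+$. Take $\kappa=0.314$. With $k$ trials left, write the optimal value as $\Lambda_k|m|+U_k(m)$. Then $U_0=0$ and
$$U_k(m)=\max\{U_{k-1}(\rho m),\ h_k(m)+QU_k(m)\},\qquad h_k=\Lambda_kR-\kappa.$$
As in Section 3.4, a bounded function that dominates both entries, when substituted for $U_k$, is an upper bound for $U_k$.

Put $e_k=0.2-\kappa/\Lambda_k$. Then $e_1<0$, $e_2\approx0.0256$, $e_3\approx0.0713$ and $e_4\approx0.0936$. We claim that $U_k=\Lambda_k(e_k-|m|)^+$ for $k\le4$.

This value is attained by drawing at most one sample and then repeating the answer. For $k=1$ it is optimal because $h_1<0$. For $k=2,3,4$ it dominates the stopping entry because $e_{k-1}\le\rho e_k$.

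To check the sampling entry, let $W_k=\Lambda_k\max\{|m|,e_k\}$. A sample drawn at $|m|\le e_k$ leads to a belief of modulus at least $0.2-e_k\ge e_k$. So $QW_k-\kappa=W_k$ on $[-e_k,e_k]$. The convex function $QW_k-\kappa$ is below $W_k$ at $\pm1$, and $W_k$ is affine on each remaining interval. Hence $QW_k-\kappa\le W_k$ everywhere, which proves the claim.

For $k=5$ we have $\Lambda_5=3.3616$, and stopping is worth
$$s(m)=2.3616\,(m''-|m|)^+,\qquad m''=e_4/\rho\approx0.117039.$$
Put $m'=(0.2-m'')/(1-0.2m'')\approx0.084949$. Within a trial, the beliefs reachable from $m'$ are $m'$, $-m''$, and points of modulus greater than $0.2$.

At $-m''$, sampling once and then stopping is worth
$$\delta=h_5(m'')+\tfrac12(1-0.2m'')\,s(m')\approx-0.035119+0.037005>0=s(m'').$$
So sampling is strictly optimal at $\pm m''$. It is also strictly optimal at $0$, since $h_5(0)=0.35832>0.2764=s(0)$.

On the reachable set, consider the function equal to $s(m')$ at $m'$, to $\delta<0.002$ at $-m''$, and to zero elsewhere. It dominates $s$. Its sampling entry equals $\delta$ at $-m''$. That entry is negative at the outer points, where $h_5=-0.314$. At $m'$ it is at most
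$$h_5(m')+\delta/2<0.0728+0.001<0.0757<s(m').$$
This function therefore bounds $U_5$ on the reachable set, and stopping is strictly optimal at $m'$. ∎

### D.2 Asymmetric samples in a geometric sequence

Here $\beta=\rho=1/2$ and $\Lambda=4/3$. For small $\eta>0$, give outcome $i$ the probabilities $f_\pm(i)=P_i(1\pm r_i)$, where
$$(P_1,r_1)=\big(\tfrac1{20},-\eta\big),\qquad(P_2,r_2)=\big(\tfrac1{2000},-1\big),\qquad P_3=1-P_1-P_2.$$
The value $r_3>0$ is determined by $\sum_iP_ir_i=0$, and it stays bounded away from zero as $\eta\to0$. Take $\kappa=\Lambda(1-30\eta)/1000$. Writing the optimal value as $\Lambda|m|+U(m)$, we have $U\ge0$ and
$$U(m)=\max\{\tfrac12U(m/2),\ h(m)+QU(m)\},\qquad h=\Lambda R-\kappa.$$

Measure beliefs by $v=m/\eta$, and values in units of $\Lambda\eta/10$. Since $R(m)=\sum_iP_i|m+r_i|-|m|$,
$$h(v)=(1-v)^++0.3-\frac v{100}\quad(v\ge0),\qquad h(v)\le1.3-\frac{|v|}{100}\quad(\text{all }v).$$

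The excess payoff of a strategy is at most the expected discounted sum of $h$ over the beliefs at which it samples. A strategy with nonnegative payoff has $\sum_j\beta^{j-1}\mathrm EN_j\le2/\kappa$. Hence $U^*=\sup U$ stays bounded in the new units as $\eta\to0$. Sampling can be optimal only where $h\ge-U^*$, and so only on a set $|v|\le C$, with $C\ge2$ independent of $\eta$.

From this set, outcomes 2 and 3 lead to beliefs $m$ bounded away from zero. The number of trials needed to return to the set then tends to infinity, so by discounting $U=o(1)U^*$ at those beliefs. Outcome 1 has probability $1/20+o(1)$. Therefore $QU\le(1/20+o(1))U^*$ for $|v|\le C$, and
$$U^*\le1.3+\big(\tfrac1{20}+o(1)\big)U^*.$$
For small $\eta$, this gives $U^*<1.4$, and $QU<0.07$ on $|v|\le C$. We can now compare the two actions at three beliefs.

- At $v=0$, we have $U(0)\ge1.3$, while stopping is worth $U(0)/2$. Sampling is strictly optimal.
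- At $v=1$, sampling is worth at most $0.29+0.07=0.36$. Stopping is worth at least $\frac12h(\frac12)=0.3975$. Stopping is strictly optimal.
- At $v=2$, sampling is worth at least $0.28$. Stopping is worth $\frac12U(1)=\frac14U(\frac12)\le\frac14\max\{0.7,\,0.795+0.07\}<0.22$. Sampling is strictly optimal. ∎
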